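# A Short Proof that a Boolean Perceptron Can Be Estimated from its Chow Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg proved that a boolean perceptron on $\{0,1\}^n$ is determined, up to a fraction $\epsilon$ of its inputs, by estimates of its Chow parameters that are accurate to within $(\epsilon/n)^{O(\log(n/\epsilon)\log(1/\epsilon))}$. We give an elementary proof of about a page, which shows that accuracy $(n\log(2/\epsilon))^{-O(\log(2/\epsilon))}$ is already enough. Earlier proofs start from an arbitrary separating hyperplane and work through a chain of subspaces. We choose the hyperplane to be an extreme solution of the inequalities defining the perceptron, and one application of Cramer's rule then replaces the chain. Goldberg's sample-size bound for learning with restricted focus of attention follows. An appendix, not needed for this proof, gives the optimal dimension-free bound.

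**Key words.** Threshold functions, Chow parameters, anti-concentration, sample complexity

**AMS Subject classification.** 68Q32, 52C07

## 1 Introduction

A function $F:\{0,1\}^n\to\{0,1\}$ is a *boolean perceptron* if its satisfying assignments are the binary solutions of an inequality $\mathbf w.\mathbf x\ge t$. The *Chow parameters* of a boolean function record how many satisfying assignments it has, and their vector sum. Chow [3] showed that a perceptron shares these parameters with no other boolean function. Goldberg [9] made this quantitative: a function that often disagrees with a perceptron has noticeably different parameters.

In this paper we give a short proof of Goldberg's theorem. The obstacle to a direct proof is that all the disagreements might occur extremely close to the separating hyperplane. We show that for a standard choice of hyperplane this cannot happen.

### 1.1 Background and Previous Results

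The question arises in the "restricted focus of attention" model of Ben-David and Dichterman [1]. In its 1-RFA version, the learner sees the label of each example and only one input bit. Birkendorf et al. [2] connected this model with the Chow parameters, and handled perceptrons with polynomially bounded integer weights.

Goldberg treated all perceptrons. (We follow the numbering of his manuscript of November 17, 2005.) Put
$$\beta=\Big((4/\epsilon)\cdot n^{5+\lfloor\log(2n/\epsilon)\rfloor}\cdot(2+\lfloor\log(2n/\epsilon)\rfloor)!\Big)^{-1}.$$
His Theorem 3 concerns a function that disagrees with a perceptron on a fraction $\epsilon$ of inputs, with false positives and false negatives each forming at least a quarter of the disagreements. It says that the means of these two sets are at least $\beta^{4\log(1/\epsilon)}$ apart. His Theorem 4 deduces that $\log(1/\delta)\cdot(n/\epsilon)^{O(\log(n/\epsilon)\log(1/\epsilon))}$ examples suffice for 1-RFA learning with error $\epsilon$ and confidence $1-\delta$. We prove both, with better bounds.

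The geometric argument in [9] has three stages. It bounds the coefficients of a hyperplane containing many vertices. It then rounds and repeatedly rotates a hyperplane that is close to many vertices, until it contains them. Finally it iterates this inside smaller and smaller subspaces, accounting for the vertices lost each time.

De, Diakonikolas, Feldman and Servedio [4] add a critical-index analysis to this scheme and obtain the dimension-free bound $\epsilon^{O(\log^2(1/\epsilon))}$, on which recent work [5] still relies. Diakonikolas and Kane [6] extend the iterative scheme to polynomial threshold functions, with much weaker bounds. The bounds of Servedio [14] and of O'Donnell and Servedio [12] are exponentially small in $1/\epsilon^2$, so they do not imply Goldberg's.

The ingredients of our proof have precedents.

- Extreme solutions and Cramer's rule are the classical tools for bounding weights, going back to Muroga, Toda and Takasu [11].
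- Choosing a representation with few vertices near its hyperplane is the approach of [12] and of Diakonikolas and Servedio [7], where the resulting bounds are exponential in a power of $1/\epsilon$.
- Lemma 2 is an approximate form of the "zeroth inverse theorem" of Tao and Vu [15, Proposition 2.3]. The exact form is used in [4, Appendix B] to reduce the first of Goldberg's stages to a small linear system.
- The identity in Lemma 3 is the one in the usual proof of Chow's theorem.

Our contribution is the way these fit together. For an extreme solution, the vertices nearest to the hyperplane already span the whole space, so there is no subspace to descend into. Working with approximate relations among the weights also removes the need to round or rotate.

### 1.2 Notation and Terminology

Let $V=\{0,1\}^n$; its elements are *vertices*. Probabilities and expectations refer to a uniformly random $\mathbf v\in V$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mu(S)$ for the mean of a nonempty set $S\subseteq V$. The symbol $\log$ means $\log_2$.

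Throughout, $F$ is a perceptron and $G$ is any boolean function. Let $V_{ab}=\{\mathbf v:F(\mathbf v)=a,\ G(\mathbf v)=b\}$. For $0<\epsilon\le1$ put
$$k=\lfloor\log(2/\epsilon)\rfloor,\qquad K=4\,k!\,n^k .$$

## 2 Geometric Results

The argument has four steps.

1. Lemma 1 chooses the hyperplane.
2. Lemma 2 shows that if many vertices are near a hyperplane, then a few weights approximately generate all the others.
3. Theorem 1 solves for those few weights, and concludes that no large set of vertices is very near the chosen hyperplane.
4. Theorem 2 reads off the distance between $\mu(V_{01})$ and $\mu(V_{10})$.

**Lemma 1** *For every perceptron $F$ there is a function $\ell(\mathbf x)=\mathbf w.\mathbf x-t$ such that $\ell\ge1$ on $F^{-1}(1)$, $\ell\le-1$ on $F^{-1}(0)$, and $|\ell|=1$ at $n+1$ affinely independent vertices.*

**Proof.** The $2^n$ inequalities define a polyhedron of pairs $(\mathbf w,t)\in\mathbb R^{n+1}$. It is nonempty: take any representation of $F$, lower the threshold slightly, and scale up. It contains no line, because the constraint vectors $(\mathbf v,-1)$ span $\mathbb R^{n+1}$. So it has an extreme point, at which $n+1$ linearly independent constraints hold with equality. $\square$

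We call such an $\ell$ a *tight representation* of $F$.

**Lemma 2** *Suppose that $|\mathbf w.\mathbf v-t|\le r$ for at least a fraction $\alpha>0$ of the vertices, and that $|w_1|>2r$. After renumbering coordinates $2,\dots,n$, there is an integer $d$ with $1\le d\le\log(1/\alpha)$ such that*
$$\mathbf w=C\mathbf u+\mathbf e,\qquad \mathbf u=(w_1,\dots,w_d),\qquad\|\mathbf e\|_\infty\le2r,$$
*where $C$ is an $n\times d$ matrix over $\{-1,0,1\}$ whose first $d$ rows form the identity matrix.*

**Proof.** Call a set $I$ of coordinates *separated* if $|\mathbf w.\mathbf y|>2r$ for every nonzero $\mathbf y\in\{-1,0,1\}^n$ supported on $I$. The set $\{1\}$ is separated. Extend it to a maximal separated set, and renumber so that this set is $I=\{1,\dots,d\}$.

Once the coordinates outside $I$ are fixed, the $2^d$ values of $\mathbf w.\mathbf v$ are pairwise more than $2r$ apart. At most one of them is within $r$ of $t$. Hence $\alpha\le2^{-d}$.

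For $i>d$, maximality gives a nonzero $\mathbf y\in\{-1,0,1\}^n$ supported on $I\cup\{i\}$ with $|\mathbf w.\mathbf y|\le2r$. Since $I$ is separated, $y_i\ne0$, and we may take $y_i=-1$. Use $(y_1,\dots,y_d)$ as row $i$ of $C$. $\square$

**Theorem 1** *Let $\ell(\mathbf x)=\mathbf w.\mathbf x-t$ be a tight representation. Let $m$ be the average of $|\ell|$ over a set $D$ of at least $\epsilon2^n$ vertices. Then $\|\mathbf w\|_\infty\le Km$.*

**Proof.** Put $r=2m$. Since $|\ell|\ge1$ on $V$, we have $r\ge1$. Assume that $|w_1|=\|\mathbf w\|_\infty$, and that $|w_1|>2r$, since otherwise we are done. By Markov's inequality, $|\ell|\le r$ on at least half of $D$. So Lemma 2, with $\alpha=\epsilon/2$, gives $\mathbf w=C\mathbf u+\mathbf e$ with $d\le k$ and $e_1=0$.

Let $\mathbf v_0,\dots,\mathbf v_n$ be affinely independent vertices at which $|\ell|=1$. The vectors $\mathbf y_j=\mathbf v_j-\mathbf v_0$, for $1\le j\le n$, form a basis of $\mathbb R^n$. They have entries in $\{-1,0,1\}$ and satisfy $|\mathbf y_j.\mathbf w|\le2$.

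As $C$ has rank $d$, the vectors $\mathbf z_j=C^T\mathbf y_j$ span $\mathbb R^d$. Their entries are integers of absolute value at most $n$, and
$$|\mathbf z_j.\mathbf u|=|\mathbf y_j.\mathbf w-\mathbf y_j.\mathbf e|\le2+2r(n-1)\le2rn.$$

Take $d$ linearly independent $\mathbf z_j$ as the rows of a matrix $M$. Its determinant is a nonzero integer. Let $M'$ be $M$ with its first column replaced by $M\mathbf u$. By Cramer's rule,
$$|w_1|=\frac{|\det M'|}{|\det M|}\le d!\cdot2rn\cdot n^{d-1}\le Km.\qquad\square$$

**Theorem 2** *Suppose that $F$ and $G$ disagree on at least a fraction $\epsilon$ of $V$, and that $V_{01}$ and $V_{10}$ are nonempty. Then*
$$\|\mu(V_{10})-\mu(V_{01})\|\ge\frac1{K\sqrt n}.$$

**Proof.** Let $\ell$ be a tight representation of $F$, and apply Theorem 1 to $D=V_{10}\cup V_{01}$. The averages of $|\ell|$ over $V_{10}$ and $V_{01}$ are $\ell(\mu(V_{10}))$ and $-\ell(\mu(V_{01}))$. Both are positive, and one is at least $m$. Adding them,
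$$m\le\mathbf w.\big(\mu(V_{10})-\mu(V_{01})\big)\le\sqrt n\,Km\,\|\mu(V_{10})-\mu(V_{01})\|.\qquad\square$$

Since $\beta^{-1}\ge n^5K$, our bound is at least $\beta$ itself. It therefore implies Goldberg's explicit bound $\beta^{4\log(1/\epsilon)}$ for all $\epsilon\le2^{-1/4}\approx0.84$. (That expression presupposes that $\epsilon$ is not close to 1. For the majority of three bits and its negation it equals 1, while the distance is $\sqrt3/2$. Theorem 2 holds for every $\epsilon$.)

## 3 Statistical Learning-theoretic Consequences

As in [9], let $p_{G,0}=\Pr(G(\mathbf v)=1)$, and for $1\le i\le n$ let
$$p_{G,i}=\Pr(G(\mathbf v)=1\mid v_i=1)=\mathbb E[2v_iG(\mathbf v)].$$
These are the Chow parameters, rescaled. Put $c_F(G)=\max_{0\le i\le n}|p_{F,i}-p_{G,i}|$.

**Lemma 3** *If $F$ and $G$ disagree on at least a fraction $\epsilon$ of $V$, then $c_F(G)\ge\gamma$, where $\gamma=\epsilon/(2nK)$.*

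**Proof.** Again apply Theorem 1 to a tight representation $\ell$ of $F$ and to $D=V_{10}\cup V_{01}$. Since $|\ell|=1\le m$ at some vertex, $|t|\le(nK+1)m$. The product $(F-G)\ell$ equals $|\ell|$ on $D$ and vanishes elsewhere. Hence
$$\begin{aligned}
\epsilon m\le\mathbb E[(F-G)\ell]&=\tfrac12\sum_{i=1}^nw_i(p_{F,i}-p_{G,i})-t(p_{F,0}-p_{G,0})\\
&\le\big(\tfrac12nK+nK+1\big)\,m\,c_F(G)\le2nKm\,c_F(G).\qquad\square
\end{aligned}$$

The lemma can be restated in terms of average satisfying assignments. For satisfiable $G$ we have $p_{G,i}=2p_{G,0}\,\mu(G^{-1}(1))_i$. So if $F$ and $G$ are satisfiable and $|p_{F,0}-p_{G,0}|<\gamma/4$, their average satisfying assignments are at least $\gamma/4$ apart.

**Theorem 3** *Let $0<\epsilon,\delta\le1/2$. Suppose that a learner receives observations $(v_i,F(\mathbf v))$ of an unknown perceptron $F$, where each time $\mathbf v$ is a fresh uniformly random vertex and the learner chooses $i$. Then*
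$$\log(1/\delta)\cdot\big(n\log(2/\epsilon)\big)^{O(\log(2/\epsilon))}$$
*observations suffice to find, with probability at least $1-\delta$, a function $G$ with $\Pr(F\ne G)<\epsilon$.*

**Proof.** Each $p_{F,i}$ is the expectation of a quantity in $[0,2]$ that can be computed from one observation. Let $\hat p_i$ be its average over $s=\lceil8\gamma^{-2}\ln(2(n+1)/\delta)\rceil$ observations. Hoeffding's inequality gives
$$\Pr\big(|\hat p_i-p_{F,i}|\ge\gamma/2\big)\le2e^{-s\gamma^2/8}\le\delta/(n+1).$$
So with probability at least $1-\delta$, all $n+1$ errors are less than $\gamma/2$.

Output a boolean function $G$ minimising $\max_i|p_{G,i}-\hat p_i|$. Since $F$ is a candidate, the minimum is less than $\gamma/2$. Thus $c_F(G)<\gamma$, and Lemma 3 gives $\Pr(F\ne G)<\epsilon$. The total of $(n+1)s$ observations is within the stated bound. $\square$

This implies Theorem 4 of [9], and completes the proof of Goldberg's results.

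### 3.1 Conclusions and Open Problems

A single hyperplane, chosen without reference to $G$ or $\epsilon$, is enough to separate the Chow parameters of $F$ from those of every distant function. As in [9], the learning result concerns sample size, and we make no claim about running time.

It would be interesting to find an equally direct argument for polynomial threshold functions, where the dimension-free bound of [6] is of Ackermann type. Lemma 1 carries over to that setting, but we know of no suitable replacement for Lemma 2.

## Appendix: The Optimal Dimension-free Bound

Nothing above depends on this appendix. Here we use Lemma 2 to improve the bound $\epsilon^{O(\log^2(1/\epsilon))}$ of [4] to $\epsilon^{O(\log\log(1/\epsilon))}$. The order of this exponent is best possible by [4, Section 7.2]; see also [6, Section 1.3].

The Fourier step below follows Halász [10]. Nearly integral multiples of a weight vector appear in Rudelson and Vershynin [13] and in [6]. Reducing weights by Diophantine approximation is an idea of Frank and Tardos [8].

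Put $N=n+1$ and $\mathbf y=(2v_1-1,\dots,2v_n-1,1)$. For $\mathbf a\in\mathbb R^N$, the variable $|\mathbf a.\mathbf y|$ is distributed as if $\mathbf y$ were uniform on $\{-1,1\}^N$. Hence
$$\mathbb E(\mathbf a.\mathbf y)^2=\|\mathbf a\|^2,\qquad\mathbb E\cos(\mathbf a.\mathbf y)=\prod_i\cos a_i,\qquad\Pr(|\mathbf a.\mathbf y|\ge\lambda)\le2e^{-\lambda^2/(2\|\mathbf a\|^2)},$$
the last by Hoeffding's inequality. Let $\Delta(\mathbf a)$ be the Euclidean distance from $\mathbf a$ to $\mathbb Z^N$.

**Lemma 4** *There is an absolute constant $A$ with the following property. Let $\kappa\ge2$ be an integer, let $L\ge\kappa$, and suppose that $\Pr(|\mathbf w.\mathbf y|\le1)\ge2^{-\kappa}$. Then $\Delta(\tau\mathbf w)\le1/L$ for some $\tau\in[L^{-A\kappa},1/4]$.*

**Proof.** For a standard Gaussian variable $\theta$,
$$\mathbb E_\theta\prod_i\cos(\pi\theta w_i)=\mathbb E_{\mathbf y}\,e^{-\pi^2(\mathbf w.\mathbf y)^2/2}\ge2^{-\kappa-8}.$$
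Since $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, the product has absolute value at most $2^{-7\Delta(\theta\mathbf w)^2}$. So the set $\{\theta:\Delta(\theta\mathbf w)\le\kappa\}$ has Gaussian measure at least $2^{-\kappa-8}-2^{-7\kappa^2}\ge2^{-\kappa-9}$. The maxima of the Gaussian density on the intervals $[j/4,(j+1)/4]$ have a finite sum. Therefore one of these intervals meets the set in a set $\Theta$ of Lebesgue measure $\Omega(2^{-\kappa})$.

Lemma 2, in dimension $N$ with $t=\frac12\sum_iw_i$ and $r=\frac12$, gives $\mathbf w=C\mathbf u+\mathbf e$ with $d\le\kappa$ and $\|\mathbf e\|_\infty\le1$. (If $\|\mathbf w\|_\infty\le1$, take $d=0$ and $\mathbf e=\mathbf w$.) Cut $[0,1)^d$ into cubes of side $1/(4\kappa)$. On some $\Theta'\subseteq\Theta$ of measure $L^{-O(\kappa)}$, the fractional part of $\theta\mathbf u$ stays in one cube.

Fix $\theta_0\in\Theta'$. For $\theta\in\Theta'$, the vector $(\theta-\theta_0)\mathbf u$ is congruent modulo $\mathbb Z^d$ to a vector $\mathbf s$ with $\|\mathbf s\|_\infty\le1/(4\kappa)$. So $(\theta-\theta_0)\mathbf w$ is congruent modulo $\mathbb Z^N$ to
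$$\rho(\theta)=C\mathbf s+(\theta-\theta_0)\mathbf e.$$
As $\|\rho(\theta)\|_\infty\le\frac14+\frac14$, we have $\|\rho(\theta)\|=\Delta((\theta-\theta_0)\mathbf w)\le2\kappa$.

All the $\rho(\theta)$ lie in the span of $\mathbf e$ and the columns of $C$, which has dimension at most $\kappa+1$. A grid cuts the ball of radius $2\kappa$ in this subspace into $L^{O(\kappa)}$ pieces of diameter at most $1/L$. One piece receives a set of $\theta$ of measure $L^{-O(\kappa)}$. Two members of that set differ by at least half its measure, and their difference is the required $\tau$. $\square$

**Theorem 4** *If $F$ and $G$ disagree on at least a fraction $\epsilon\le1/4$ of $V$, then*
$$\big\|\mathbb E[(F-G)\mathbf y]\big\|\ge\epsilon^{O(\log\log(1/\epsilon))}.$$

The left side is half the Chow distance of [4].

**Proof.** Let $\kappa=\lceil\log(4/\epsilon)\rceil$ and $R=\kappa^{B\kappa}$, where $B$ is a sufficiently large absolute constant. Call two reals *equivalent* if they are equal, both above $1$, or both below $-1$.

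*Shrinking step.* Suppose that $\|\mathbf w\|>R$ and $\Pr(|\mathbf w.\mathbf y|\le1)\ge2^{-\kappa}$. Apply Lemma 4 with $L=\ln\|\mathbf w\|>B\kappa\ln\kappa$. For large $B$ we have $A\kappa\ln L\le L$, so $1/\tau\le\|\mathbf w\|$. Write $\tau\mathbf w=\mathbf z+\mathbf h$ with $\mathbf z\in\mathbb Z^N$ and $\|\mathbf h\|\le1/L$, and put
$$\mathbf w'=\frac{\mathbf z/2+\mathbf h}{\tau}=\frac{\mathbf w}2+\frac{\mathbf h}{2\tau}.$$
Then $\|\mathbf w'\|\le\frac23\|\mathbf w\|$.

We have $|\mathbf h.\mathbf y|<1/4$ except with probability at most $2e^{-L^2/32}\le\|\mathbf w\|^{-4}$. When this holds, $\mathbf w.\mathbf y$ and $\mathbf w'.\mathbf y$ are equivalent. Indeed, they are equal if the integer $\mathbf z.\mathbf y$ is zero. Otherwise both have its sign, and both exceed $1/(4\tau)\ge1$ in absolute value.

*Iteration.* Choose $\mathbf w_0$ so that $\mathbf w_0.\mathbf y$ is positive where $F=1$ and negative where $F=0$. Scale it so that 1 is a median of $|\mathbf w_0.\mathbf y|$ on the disagreement set. Then each of the events $|\mathbf w_0.\mathbf y|\le1$ and $(F-G)\,\mathbf w_0.\mathbf y\ge1$ has probability at least $\epsilon/2$.

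Starting from $\mathbf w_0$, shrink while the norm exceeds $R$. The norms decrease geometrically, so at every stage the exceptional probabilities total at most $\eta=2R^{-4}\le\epsilon/4$. Thus $\Pr(|\mathbf w.\mathbf y|\le1)\ge\epsilon/4\ge2^{-\kappa}$ throughout, as the step requires.

We end with $\|\mathbf w\|\le R$, and with $\mathbf w.\mathbf y$ equivalent to $\mathbf w_0.\mathbf y$ outside an event of probability at most $\eta$. Outside that event $(F-G)\,\mathbf w.\mathbf y\ge0$. Bounding the contribution of the event by Cauchy–Schwarz,
$$R\,\big\|\mathbb E[(F-G)\mathbf y]\big\|\ge\mathbb E[(F-G)\,\mathbf w.\mathbf y]\ge\epsilon/2-\eta-R\sqrt\eta\ge\epsilon/4.$$
Finally, $R=(1/\epsilon)^{O(\log\log(1/\epsilon))}$. $\square$
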